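\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\begin{document}

\begin{center}
{\large\bf With three or more goods and interior endowments,\\ aggregate excess demand on the open simplex\\ has no Borel characterisation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask which functions on the whole open price simplex are aggregate excess demand functions of finite exchange economies. With at least three goods, smooth preferences and strictly positive individual endowments, we show that these functions form a complete analytic set in the compact-open topology. The set is therefore not Borel, and no countable list of boundary, growth, degree or revealed preference conditions describes it. There is still no Borel description if utility maximisation is weakened to the weak axiom and the usual boundary condition. With at least four goods, the same conclusions hold when individual endowments may have zero entries. With two goods, the classical necessary conditions are sufficient.

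Our main tool is an exact description of the excess demand of one smooth consumer at all positive prices. It also shows that, for any number of goods, the aggregate excess demand functions of smooth economies form an open set in the Whitney topology. This answers a question of Castro and Gothen.
\end{abstract}

\noindent{\em Keywords:} Sonnenschein-Mantel-Debreu, aggregate excess demand, revealed preference, analytic sets, Whitney topology

\vspace{.3cm}

\noindent{\em JEL classification:} C02, D11, D50

\section{Introduction}

We show that the problem of Sonnenschein, Mantel and Debreu, when posed for all positive prices, has in general no solution of the expected kind. The problem is to describe the aggregate excess demand functions (AEDs) of exchange economies. On a compact set of prices, the work of Sonnenschein \cite{Son}, Mantel \cite{Man} and Debreu \cite{Deb74} shows that continuity and Walras' Law are the only restrictions. On the open simplex an AED is also bounded below and proper, and one may hope to complete this list by further conditions at the boundary.

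Several results bear on this hope. McFadden {\em et al.} \cite{MMMR} and Wong \cite{Wong} obtain decompositions on larger sets of prices. These cover functions that stay bounded near the boundary, so they leave the class of continuous, strictly convex and strongly monotone preferences. Mas-Colell \cite{MC77} stays in that class and creates no new equilibria, but matches the given function only on a compact set. Balasko \cite{Bal} finds the Brouwer degree of an AED. Castro and Gothen \cite{CG}, whose article is our starting point, give further boundary conditions and construct a Whitney neighbourhood of AEDs around a Cobb-Douglas economy. They ask whether the set of all AEDs is Whitney open, since this would make finiteness of equilibria generic on the open simplex, also among critical economies.

Our main result is that the list of conditions cannot be completed. With three or more goods and interior endowments, the AEDs of smooth economies are not a Borel set for the compact-open topology. With four or more goods this remains true if endowments on the boundary are allowed, as they are in \cite{CG}. Limits at the boundary, growth rates, degrees, differential inequalities and axioms of revealed preference all define Borel sets, and so does any countable combination of them. Hence any such combination that is necessary fails to be sufficient. The cause is neither smoothness nor transitivity: our counterexamples cannot even be decomposed among consumers who obey only the weak axiom and the boundary condition. With two goods, the classical conditions do suffice.

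The question of Castro and Gothen nevertheless has an affirmative answer, for any number of goods. The two statements are compatible because the Whitney topology is much finer than the compact-open topology.

The mechanism behind the main result is as follows. The demand of each consumer becomes unbounded at the boundary, but it may do so arbitrarily slowly. We design an aggregate which transmits a revealed preference from one price to the next whenever all individual demands exceed a threshold attached to that price. The prices are arranged in trees, and some paths end in a contradiction. A decomposition exists precisely when a consumer can fall below one threshold on each of these paths while still having a demand that tends to infinity. Deciding this is as hard as deciding whether a countably branching tree has an infinite branch.

Non-Borel sets have been used to rule out classifications elsewhere, notably in ergodic theory by Foreman {\em et al.} \cite{FRW}. In economics, Brown and Matzkin \cite{BM} and Chambers {\em et al.} \cite{CES} show how unobservables can be eliminated from various theories, and Gonczarowski {\em et al.} \cite{GKS} pass from finite to infinite data by compactness. Our result exhibits a classical theory from which the unobservables cannot be eliminated in favour of Borel conditions.

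Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:consumers} constructs smooth consumers on the open simplex and settles the case of two goods. Section~\ref{sec:open} proves openness. Section~\ref{sec:main} proves the main results, and Section~\ref{sec:final} says what remains open.

\section{Preliminaries and necessary conditions}
\label{sec:prelim}

There are $\ell\ge2$ goods, and $P=\{p\in\R^\ell_{++}:\sum p_i=1\}$ is the open price simplex. We write $e_1,\dots,e_\ell$ for the standard basis, $\one=\sum e_i$, $|y|=\max|y_i|$ and $\langle y\rangle=(1+\sum y_i^2)^{1/2}$. Smooth means $C^\infty$. For $y:P\to\R^\ell$ put
\[
[y]=y-(p\cdot y)\one,\qquad\text{so that}\qquad q\cdot[y](p)=(q-p)\cdot y(p)\quad(q\in P).
\]
For a smooth function $v$ on $P$ put $\nabla v=[Dv]$, using any smooth extension of $v$, and $\partial v=\nabla v+v\one$. Then $q\cdot\partial v(p)=v(p)+dv(p)(q-p)$. Hessians of functions on $P$ are taken along $P$.

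Let $\cX$ be the space of smooth $z:P\to\R^\ell$ satisfying Walras' Law $p\cdot z(p)=0$. We call $z$ {\em admissible} if it is bounded below and proper, the latter meaning that $|z(p)|\to\infty$ as $p$ approaches the boundary.

An {\em endowment} is a non-zero $\omega\in\R^\ell_+$. It is {\em interior}, as is its owner, if $\omega\gg0$. A {\em smooth consumer} has an endowment and a smooth utility $U$ on $\R^\ell_{++}$ such that $DU\gg0$, $D^2U$ is negative definite on $\ker DU$, and the sets $\{U\ge U(x)\}$ are closed in $\R^\ell$; see \cite{MC85}. A {\em weak consumer} is an endowment $\omega$ with a function $f\ge-\omega$ on $P$ that satisfies Walras' Law and
\begin{enumerate}
\item[(B)] $|f(p)|\to\infty$ as $p$ tends to a boundary point $\bar p$ with $\bar p\cdot\omega>0$;
\item[(WA)] if $q\cdot f(p)<0$, then $p\cdot f(q)\ge0$.
\end{enumerate}
The excess demand of a smooth consumer has these properties. So does that of any consumer with continuous, strictly convex and strongly monotone preferences on $\R^\ell_+$.

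An {\em economy} is a finite set of consumers with strictly positive total endowment. Let $\cZ^*\subseteq\cW^*\subseteq\cX$ be the sets of smooth AEDs of economies of smooth and of weak consumers, respectively. Let $\cZ^\circ\subseteq\cW^\circ$ be the corresponding sets when all consumers are interior. All these functions are admissible. Admissibility implies the boundary conditions of \cite[Proposition 2.1]{CG}. It also implies the degree condition of \cite{Bal}, because the segment joining two admissible functions is a proper homotopy.

The compact-open $C^\infty$ topology makes $\cX$ a Polish space, and the words Borel and analytic refer to this topology. A subset of a Polish space is {\em analytic} if it is a continuous image of a Borel subset of a Polish space. It is {\em complete analytic} if, in addition, every analytic subset of the Cantor set is its preimage under a continuous map. A complete analytic set is not Borel. The Whitney $C^0$ topology has basic neighbourhoods $\{z':|z'-z|<\varepsilon\}$, where $\varepsilon$ is a positive continuous function on $P$. The Whitney $C^\infty$ topology also controls derivatives in this way.

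Finally, we use a version of the regularised maximum of complex analysis \cite[Chapter I, \S5]{Dem}. Let $\xi_n$ be independent random variables with smooth densities supported in $[1,1+\eta_n]$, where $0<\eta_n\le1$. The {\em smoothed minimum} of positive numbers $x_*,x_0,\dots,x_k$ is
\[
\mathbb{E}\min(x_*,\xi_0x_0,\dots,\xi_kx_k),
\]
where $x_*$ may be absent. It is concave and homogeneous of degree one. It is smooth, being a convolution in logarithmic coordinates (after division by $x_*$, if present). Its partial derivatives are non-negative and their sum lies in $[1,2]$.

\section{Building consumers up to the boundary}
\label{sec:consumers}

A {\em potential} is a smooth function $v$ on $P$ whose Hessian is positive definite on $\ker dv$ at every point. A potential has no interior maximum on any segment, so its sublevel sets are convex.

Chiappori and Ekeland \cite{CE} describe individual excess demand as a multiple of the gradient of an indirect utility, working away from the boundary. Castro and Gothen \cite[Theorem 3.1]{CG}, following Debreu and Mas-Colell, rescale an individual excess demand on all of $P$ and obtain a continuous consumer. The next theorem is global and yields a smooth consumer.

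\begin{theorem}\label{thm:one}
A function $f\in\cX$ is the excess demand of a smooth consumer with endowment $\omega$ if and only if $f+\omega\gg0$ and $f=-\mu\nabla v$, where $\mu>0$ is smooth, $v$ is a potential with $v(p)\ge p\cdot\omega$, and $\{v\ge c,\ |f|\le R\}$ is compact for all $c,R>0$.
\end{theorem}

\begin{proof}
Given a smooth consumer, normalise utility by $U(c\one)=c$ and let $v=U(f+\omega)\ge p\cdot\omega$. Roy's identity gives $f=-\mu\nabla v$. On $\ker dv$ the Hessian of $v$ is $-1/\mu$ times the Slutsky form, so $v$ is a potential. Bounded parts of $\{U\ge c\}$ are relatively compact in $\R^\ell_{++}$, which gives the last condition.

For the converse we construct an expenditure function on $\Omega=P\times(0,\infty)$. Put $x=f+\omega$ and let $\Gamma\subset\Omega$ be the graph of $v$. The operator $\partial$ and all Hessians refer to the price variable.

\step{Step 1: near the graph.} Let
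\[
m_*(p,c)=p\cdot\omega+\mu(p)(c-v(p))-K(p)(c-v(p))^2.
\]
On $\Gamma$ we have $\partial m_*=x$, and the Hessian is $-\mu D^2v-2\,d\mu\,dv-2K\,dv^2$. This is negative definite if the smooth function $K>0$ is large enough. Call a function {\em good} at a point if there it has negative definite Hessian, positive derivative in $c$, and $\partial\gg0$. Then $m_*$ is good near $\Gamma$.

We claim that for every $(p,c)\notin\Gamma$ in some neighbourhood of $\Gamma$ there is $\delta>0$ such that $y=\partial m_*(p,c)$ satisfies
\begin{equation}\label{eq:sep}
q\cdot(y-\omega)\ge\delta\quad\text{for all $q\in P$ with }v(q)\le c+\delta .
\end{equation}
Fix $(p_0,c_0)\in\Gamma$. Take a closed ball $B$ about $p_0$ and an interval $J$ about $c_0$ such that, on $B\times J$, $m_*$ is good and $m_*(q,c)-q\cdot\omega$ has the sign of $c-v(q)$. For $p,q\in B$ and $c\in J$ with $v(q)\le c$, concavity gives
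\[
q\cdot y\ge m_*(q,c)\ge q\cdot\omega .
\]
One of these inequalities is strict unless $q=p$ and $c=v(p)$. By compactness, \eqref{eq:sep} holds for $q\in B$.

The same inequalities at $(p_0,c_0)$ give $\delta_0>0$ such that $q\cdot f(p_0)\ge2\delta_0$ whenever $q$ is on the boundary of $B$ and $v(q)\le c_0+2\delta_0$. This extends to all $q\notin B$ with $v(q)\le c_0+2\delta_0$. Indeed, the segment from $p_0$ to $q$ stays in that sublevel set, and $q\cdot f(p_0)$ is affine in $q$ and vanishes at $p_0$. So \eqref{eq:sep} holds outside $B$ once $|y-x(p_0)|<\delta_0$ and $c<c_0+\delta_0$. The claim follows.

Choose a continuous function $r$ with $0<r<v/2$ such that, on $N=\{|c-v(p)|\le r(p)\}$, the claim applies, $m_*$ is good and $|\partial m_*-x|<1$.

\step{Step 2: away from the graph.} Let $Q(p)=(\sum\sqrt{p_i})^2$. Then $1\le Q\le\ell$, the Hessian of $Q$ is negative definite, and $(\partial Q)_i\ge p_i^{-1/2}$. For $(p,c)$ on the frontier of $N$, take $y$ and $\delta$ as in \eqref{eq:sep}, with $\delta<\min(1,c,y_1,\dots,y_\ell)$. Choose a smooth unbounded $\gamma:(0,\infty)\to(-\delta,\infty)$ with $\gamma'>0$, $\gamma(c)<0$ and $\gamma(c+\delta)>|\omega|+1/c$. For small $\eps>0$ the function
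\[
(q,b)\mapsto q\cdot y+\eps Q(q)+\gamma(b)
\]
is good on $\Omega$ and is smaller than $m_*$ at $(p,c)$. It is larger than $m_*=q\cdot\omega$ on $\Gamma$, by \eqref{eq:sep} and the choice of $\gamma(c+\delta)$.

Cover the frontier of $N$ over successive compact shells of $P$. This yields functions $m_1,m_2,\dots$ of the above form and numbers $\eta_n\in(0,1]$ such that the open sets $\{(1+\eta_n)m_n<m_*\}$ cover the frontier, and the base points $p_n$ leave every compact subset of $P$. For each $b>0$,
\begin{equation}\label{eq:escape}
\one\cdot y_n+\ell\gamma_n(b)\to\infty .
\end{equation}
Indeed, along a subsequence with $c_n\to0$ we eventually have $\gamma_n(b)>1/c_n$. Along a subsequence with $c_n$ bounded away from zero, the compactness hypothesis gives $|y_n|\to\infty$. In particular $m_n\to\infty$ locally uniformly. We add the good function $m_0=2cQ$, with $\eta_0=1$, which also exceeds $m_*$ on $\Gamma$.

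\step{Step 3: the expenditure function.} Let $m$ be the smoothed minimum of $m_*,m_0,m_1,\dots$, with $m_*$ omitted outside $N$. Locally only finitely many terms matter, and $m_*$ does not matter near the frontier of $N$. Hence $m$ is smooth and good, and $m=m_*$ near $\Gamma$. By homogeneity, $H=\partial m$ is a non-negative combination of the $\partial m_n$ and $\partial m_*$ with total weight at least one. By \eqref{eq:escape}, the growth of $\partial Q$ and of each $\gamma_n$, and the compactness hypothesis, $H:P\times[b,\infty)\to\R^\ell$ is proper for every $b>0$. Also $\min_iH_i\le m\le4\ell c$. So $H:\Omega\to\R^\ell_{++}$ is proper.

\step{Step 4: the utility function.} For $\zeta\ne0$ tangent to $P$ we have
\[
p\cdot dH(\zeta,0)=0,\qquad \zeta\cdot dH(\zeta,0)<0,\qquad p\cdot dH(0,1)=m_c>0 .
\]
Thus $H$ is a proper local diffeomorphism onto the simply connected set $\R^\ell_{++}$, hence a diffeomorphism. Define $U(H(p,c))=c$. The displayed relations show that $DU=p/m_c$ and that $D^2U$ is negative definite on $\ker DU$. The set $\{U\ge b\}=H(P\times[b,\infty))$ is closed in $\R^\ell$. Finally $x(p)=H(p,v(p))$ costs $p\cdot\omega$ and $DU(x(p))$ is proportional to $p$. So $x(p)$ is the demand at $p$.
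\end{proof}

A {\em direction field} is a smooth $W:P\to\R^\ell$ such that $W$ is bounded below, $p\cdot W$ is bounded, and $[W]=-\mu\nabla v$ for some potential $v$ and smooth $\mu>0$.

\begin{corollary}\label{cor:one}
Let $W$ be a direction field and let $\lambda>0$ be smooth and bounded. If $\lambda W$ is proper, then $[\lambda W]$ is the excess demand of an interior smooth consumer.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:one} with $\omega=M\one$ and the potential $M+e^v$, for large $M$.
\end{proof}

The next lemma produces potentials. It forms a smooth maximum of convex functions in which a prescribed order decides who prevails.

\begin{lemma}\label{lem:glue}
Let $(\Lambda_a)$ be a countable family of smooth functions on $P$ with positive definite Hessians, indexed by a set with a linear order $\prec$. Suppose that the sets $\{\Lambda_a>0\}$ form a locally finite cover of $P$. Then there is a potential $v$ with $dv=\sum\kappa_a\,d\Lambda_a$, where the $\kappa_a\ge0$ are smooth and have no common zero. Moreover $\kappa_a(p)=0$ if $\Lambda_a(p)\le0$, or if $\Lambda_{a'}(p)\ge1$ for some $a'\succ a$.
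\end{lemma}

\begin{proof}
Fix summable numbers $\delta_a>0$ and put $c_a=\sum_{a'\preceq a}\delta_{a'}$. Let $\beta$ be smooth and convex, zero on $(-\infty,0]$ and positive elsewhere, with $\beta(1)=1$. Put
\begin{equation}\label{eq:F}
F(p,c)=\sum_a\beta\Big(\frac{c_a-c}{\delta_a}\Big)\,\beta(\Lambda_a(p)).
\end{equation}
As $c$ runs through $\R$, $F$ decreases from $\infty$ to $0$, and $F_c<0$ where $F>0$. So $F(p,v(p))=1$ defines a smooth function $v$. Differentiation gives the formula for $dv$ with
\[
\kappa_a=\beta\big((c_a-v)/\delta_a\big)\,\beta'(\Lambda_a)/|F_c| .
\]
On $\ker dv$ we get $|F_c|D^2v=D_p^2F$, which is positive definite. If $\Lambda_{a'}(p)\ge1$, then $v(p)\ge c_{a'}-\delta_{a'}\ge c_a$ for all $a\prec a'$, so $\kappa_a(p)=0$.
\end{proof}

Corollary~\ref{cor:one} already extends Debreu's theorem to the open simplex when every good is desirable. The decomposition follows the pattern of \cite{Deb74,MMMR}.

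\begin{theorem}\label{thm:desirable}
Let $z\in\cX$ be bounded below and suppose that, for each $i$, $z_i(p)\to\infty$ along every sequence with $p_i\to0$. Then $z$ is the AED of $\ell$ interior smooth consumers. In particular, for $\ell=2$ both $\cZ^\circ$ and $\cZ^*$ are the set of admissible functions.
\end{theorem}

\begin{proof}
Let $z\ge-C\one$ with $C>0$. Choose a smooth $\psi$ on $(0,1)$ with $\psi'>0$, $\psi''<0$ and $\psi'(0^+)=\infty$, growing so slowly that $b_i=\psi'(p_i)$ satisfies $2b_i\le z_i+C+1$ for all $i$. Put $M=C+2$ and $y=z-[b]+M\one$. Then $y_i\ge b_i+1$ and $p\cdot y=M$, so the functions $\lambda_i=p_iy_i/M$ are positive and sum to one.

The field $W^i=b+Me_i/p_i$ is a direction field, with potential $-\sum_k\psi(p_k)-M\log p_i$. We have $\lambda_iW^i=\lambda_ib+y_ie_i$. This is proper, since $y_i\to\infty$ when $p_i\to0$ and $\lambda_i\ge p_i/M$. Finally $\sum[\lambda_iW^i]=[b]+[y]=z$.

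If $\ell=2$ and $z$ is admissible, Walras' Law bounds $z_2$ as $p_1\to0$, so $z_1\to\infty$. The same holds with the goods exchanged.
\end{proof}

\section{Openness and finiteness of equilibria}
\label{sec:open}

\begin{theorem}\label{thm:open}
For every $\ell\ge2$, the sets $\cZ^*$ and $\cZ^\circ$ are open in $\cX$ for the Whitney $C^0$ topology, and hence for the finer Whitney topologies.
\end{theorem}

\begin{proof}
Take one consumer of the economy, with $f=-\mu\nabla v$ and $\omega$ as in Theorem~\ref{thm:one}. Being a potential is an open condition on $2$-jets. So there is a smooth $\eta>0$ such that, with $w_i=\eta p_i$, each $v\pm w_i$ is a potential, $w_i\le v/2$, and
\[
\mu|\nabla w_i|<\min(1,f_1+\omega_1,\dots,f_\ell+\omega_\ell).
\]
One can take for $\eta$ a locally finite sum of bump functions with sufficiently small coefficients.

The map $p\mapsto\eta(p)p$ is an immersion, so the $\nabla w_i(p)$ span $p^\perp$. Using a smooth right inverse, every $\zeta$ in some Whitney $C^0$ neighbourhood of $0\in\cX$ can be written as $\sum a_i\nabla w_i$ with $a_i$ smooth and $|a_i|<\mu/(2\ell)$. Then
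\[
f+\zeta=-\sum_{i=1}^\ell\sum_\pm\frac12\Big(\frac\mu\ell\mp a_i\Big)\nabla(v\pm w_i).
\]
Each summand is $\theta\,(f\mp\mu\nabla w_i)$ with $1/(4\ell)<\theta<1$. It satisfies Theorem~\ref{thm:one} with endowment $\omega$ and potential $2(v\pm w_i)$. Replace the chosen consumer by these $2\ell$ consumers.
\end{proof}

An AED is {\em critical} if, as a vector field on $P$, it has a degenerate zero. As anticipated in \cite{CG}, openness gives generic finiteness.

\begin{corollary}
In the Whitney $C^\infty$ topology, both $\cZ^*$ and its subspace of critical AEDs contain an open and dense set of functions with finitely many zeros. The same holds for $\cZ^\circ$.
\end{corollary}

\begin{proof}
Drop the last coordinate of $z$. Call a zero a fold if $\ker Dz$ is a line $\R\zeta$ and $D^2z(\zeta,\zeta)\notin\operatorname{im}Dz$. Having only regular zeros and folds is an open condition on $2$-jets. Such zeros are isolated, hence finite in number by properness. Regular functions are dense by transversality. Given a degenerate zero, an arbitrarily small local perturbation makes it a fold, and a further perturbation away from it makes all other zeros regular. By Theorem~\ref{thm:open} the perturbed functions are AEDs.
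\end{proof}

\section{Impossibility of a characterisation}
\label{sec:main}

Let $\cT$ be the compact space of non-empty sets of finite binary words that are closed under taking prefixes. Let $\cI$ be the set of $T\in\cT$ having an infinite branch with infinitely many ones. This set is complete analytic \cite[Section 27.A]{Kec}: the coding $(n_1,n_2,\dots)\mapsto0^{n_1}10^{n_2}1\cdots$ reduces the set of ill-founded trees on $\mathbb N$ to it.

\begin{theorem}\label{thm:three}
Let $\ell\ge3$. There is a continuous map $T\mapsto z_T$ from $\cT$ to the admissible functions in $\cX$ with the following properties. If $T\in\cI$, then $z_T$ is the AED of $7\ell+9$ interior smooth consumers. If $T\notin\cI$, then $z_T\notin\cW^\circ$.
\end{theorem}

\begin{theorem}\label{thm:four}
Let $\ell\ge4$. There is a continuous map $T\mapsto z_T$ from $\cT$ to the admissible functions in $\cX$ with the following properties. If $T\in\cI$, then $z_T$ is the AED of $\ell+2$ interior smooth consumers. If $T\notin\cI$, then $z_T\notin\cW^*$.
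\end{theorem}

\begin{corollary}\label{cor:main}
For $\ell\ge3$, the set $\cZ^\circ$ is complete analytic and no Borel set lies between $\cZ^\circ$ and $\cW^\circ$. For $\ell\ge4$, the set $\cZ^*$ is complete analytic and no Borel set lies between $\cZ^\circ$ and $\cW^*$.
\end{corollary}

\begin{proof}
The conditions of Theorem~\ref{thm:one} define a Borel set of triples $(\omega,\mu,v)$, and $-\mu\nabla v$ depends continuously on the triple. Taking finite sums shows that $\cZ^\circ$ and $\cZ^*$ are analytic. Any set lying between the stated bounds has preimage $\cI$ under $T\mapsto z_T$.
\end{proof}

The same argument excludes a Borel description among continuous or $C^k$ functions. We prepare the two proofs together.

\subsection{Labelled trees}

Fix an integer $j_0$, sufficiently large in terms of $\ell$. A {\em vertex} is a pair $n=(j,u)$, where $j\ge j_0$ and $u$ is a binary word. Its {\em depth} is the length $k$ of $u$ and its {\em height} is $h=j+k$. There are finitely many vertices of each height. The vertices with a given $j$ form the $j$th tree. We write $n^-$ for the parent of $n$ and $n0,n1$ for its children. Let $\#u$ be the number of ones in $u$, and $u|i$ the prefix of length $i$.

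Given $T\in\cT$, call $(j,u)$ {\em dead} if $k>j$ and there is no $u'\in T$ of length $k$ with $\#(u|i)\le\#(u'|i)+j$ for all $i\le k$. The {\em label} of $n=(j,u)$ is
\[
w_n=\begin{cases}-1&\text{if the parent of $n$ is dead,}\\ \max(\#u-1,0)&\text{otherwise.}\end{cases}
\]
Thus $|w_n|\le h$, $w_n=0$ for $k\le1$, and $w_n$ is a locally constant function of $T$.

\begin{lemma}\label{lem:trees}
\begin{enumerate}
\item[(a)] If $T\in\cI$, there is a set of pairwise incomparable vertices, called {\em cuts}, such that every vertex with label $-1$ is a proper descendant of a cut. Every cut has $k>j$ and a positive label, and only finitely many cuts have label below any given bound.
\item[(b)] Let $T\notin\cI$, and let $R$ be a positive function on the $j$th tree that tends to infinity with the depth. Then there is a path from the root to a vertex with label $-1$ on which all earlier vertices satisfy $0\le w_n<R(n)$.
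\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\alpha$ be a branch of $T$ with infinitely many ones. The cuts are the minimal vertices with $\#u>\#(\alpha|k)+j$. A dead vertex is a cut or descends from one. The parent of a cut is not dead, so the label of a cut is at least $\#(\alpha|k)+j$.

(b) Choose a sequence $\alpha'$ with infinitely many ones, so sparse that $\max(\#(\alpha'|k)-1,0)<R(j,\alpha'|k)$ for all $k$. If no vertex $(j,\alpha'|k)$ were dead, K\"onig's lemma would give a branch $\alpha$ of $T$ with $\#(\alpha|i)\ge\#(\alpha'|i)-j$ for all $i$. This is impossible, so we may follow $\alpha'$ to the first label $-1$.
\end{proof}

In case (a), cuts and their descendants are called {\em free}, and the other vertices {\em ordinary}. We shall use the scales
\[
d_h=100^{-h},\qquad \sigma_h=100^{-h^2},\qquad t_h=\sigma_hd_h .
\]

\subsection{Marked prices}\label{sub:marked}

Put $\Psi_0=\frac1{2\ell}\sum_k\sqrt{p_k}$ and $\Psi_i=\Psi_0+\frac1{2\ell}\sqrt{p_i}$ for $1\le i\le\ell$. These functions take values in $(0,1)$ and have negative definite Hessians.

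Suppose that a countable set of {\em marked prices} $a\in P$ is given. Each has a number $\eps_a\in(0,1]$ and an affine function $L_a$ with $L_a(a)=0$. The {\em territory} of $a$ is $\{L_a\ge-21\eps_a\}$. We assume that $X_a=-DL_a$ has the form $G_ae_m$ or $G_ae_m-e_{m'}$ with $m'\ne m$ and $G_a>0$, where $G_a\to\infty$ as $a$ leaves finite sets, and $G_ap_m\le8$ on the territory. The territories are then locally finite. We call a linear order on the marked prices {\em compatible} if no marked price lies in the territory of a later one.

Add a least index $o$ with $L_o=0$ and $\eps_o=1$. For $g\in\{1,\dots,7\}$ and $i\in\{0,\dots,\ell\}$, apply Lemma~\ref{lem:glue} to
\[
\Lambda_a=L_a/\eps_a+3g-\Psi_i ,
\]
with numbers $\delta_a$ that do not depend on the order. Normalising the $\kappa_a/\eps_a$ to a partition of unity $\theta_a$, we obtain the {\em glued field}
\begin{equation}\label{eq:W}
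W^{g,i}=\sum_a\theta_a\,(X_a+\eps_aD\Psi_i).
\end{equation}
It is a direction field and its $k$th coordinate is at most $9/p_k$ in absolute value. It is proper, because $G_a\to\infty$ and $D\Psi_i$ is proper. For a compatible order,
\begin{equation}\label{eq:pure}
W^{g,i}=X_a+\eps_aD\Psi_i
\end{equation}
on any ball about $a$ on which $|L_a|\le\eps_a$ and which misses all later territories.

In each proof we use several choices of $L_a$, taken for each $a$ from a finite list that does not depend on $T$. All the resulting territories together are locally finite. We can therefore fix disjoint closed balls $B_a\subset P$ about the marked prices, {\em independently of $T$ and of the cuts}, such that \eqref{eq:pure} holds on $B_a$ for every choice and every compatible order. Fix smooth $\chi_a:P\to[0,1]$, supported in the interior of $B_a$, with $\chi_a(a)=1$. Put $\chi_o=1-\sum\chi_a$.

In both proofs the function has the form
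\begin{equation}\label{eq:z}
z_T=\Big[\chi_oS+\sum_a\chi_a(\mu_aS+Z_a)\Big].
\end{equation}
Here $S$ is a fixed sum of proper direction fields. The number $\mu_a\in(0,1]$ and the vector $Z_a$ depend on $T$ only through one label, so $T\mapsto z_T$ is continuous.

By a {\em splitting} we mean a finite list of direction fields, together with expressions of $S$ on $P$, and of $\mu_aS+Z_a$ on each $B_a$, as combinations of these fields. The coefficients must be smooth, positive and uniformly bounded. Each term must be proper in the expression of $S$, and must tend to infinity in norm, uniformly on $B_a$, as $a$ leaves finite sets. Given a splitting, average the coefficients by means of $\chi_o$ and the $\chi_a$. Corollary~\ref{cor:one} then shows that $z_T$ is an AED, with one interior smooth consumer for each field.

\subsection{Proof of Theorem~\ref{thm:three}}

\step{Step 1: the prices.} Marked prices lie in the plane $p_3=\dots=p_\ell$, where we use coordinates $(p_1,p_2)$. Slope means change in $p_1$ divided by change in $p_2$. Put $y_n=6d_j$ at the $j$th root and, for $n$ of height $h$,
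\[
y_{n0}=y_n+d_h/3,\qquad y_{n1}=y_n+2d_h/3 .
\]
Each vertex carries a {\em left} and a {\em right} marked price,
\[
l_n=(t_h,\,y_n),\qquad r_n=(2t_h,\,y_n+d_h).
\]
The segment joining them has slope $\sigma_h$. The prices of proper descendants of $n$ satisfy $y_n+d_h/3\le p_2\le y_n+0.7d_h$. If $n$ is not a root, the segment from $l_n$ to $r_{n^-}$ has a slope $\pi_n\in[2\sigma_{h-1},6\sigma_{h-1}]$.

The right price of the $j$th root is called a {\em trigger}. For it we always take $L_a=7-p_2/d_j$ and $\eps_a=t_j$, so $X_a=e_2/d_j$. At every other marked price we take $\eps_a=d_h^2$ and, for some slope $s$,
\[
L_a=(p_2-a_2)-(p_1-a_1)/s,\qquad X_a=e_1/s-e_2 .
\]
The left price of a root is called a {\em shield}. The {\em standard slope} $s_a$ is
\[
\sigma_j/2\ \text{ at a shield},\qquad (1-h^{-4})\pi_n\ \text{ at any other }l_n,\qquad (1+h^{-4})\sigma_h\ \text{ at }r_n .
\]
All slopes used below are at least $\sigma_h/2$. They are at most $10\sigma_h$ at right prices and at most $12\sigma_{h-1}$ at left prices. Hence $a_1/s\le4d_h$, and on the territory of $a$ we have
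\begin{equation}\label{eq:terr}
p_2-p_1/s>y_n-5d_h>0,\qquad p_1\le s,\qquad \eps_a\ge p_1^{1/8}.
\end{equation}

The {\em standard order} starts with the triggers, by increasing $j$. The remaining prices follow, those of tree $j+1$ preceding those of tree $j$. Within a tree, the set $E_n$ of prices of $n$ and its descendants is arranged as $l_n,r_n,E_{n0},E_{n1}$, with $r_n$ left out at the root.

Let $W^{g,i}$ be the glued fields for the standard slopes and order, and let $S$ be the sum of these $7(\ell+1)$ fields. Put $w_a=w_n$ for $a=l_n$ and $w_a=0$ for $a=r_n$. With the standard $X_a$ and $G_a$, define $z_T$ by \eqref{eq:z} and
\[
\mu_a=h^3/G_a,\qquad Z_a=(h^2X_a+w_ae_2)/G_a .
\]
Compatibility of the standard order is checked in Step 2. By \eqref{eq:pure}, one coordinate of $\mu_aS$ is at least $h^3$ on $B_a$. It follows that $z_T$ is admissible.

\step{Step 2: two further consumers.} Given cuts, we define two more systems of slopes and orders, $A$ and $B$. Triggers are unchanged. The other slopes are as follows.
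\[
\begin{array}{l|cc|cc}
 & A\text{ at }l_n & B\text{ at }l_n & A\text{ at }r_n & B\text{ at }r_n\\ \hline
n\text{ ordinary} & (1-2w_n/h^2)s_a & s_a & s_a & s_a\\
n\text{ a cut} & \sigma_h/2 & s_a & \sigma_h/2 & 10\sigma_h\\
n\text{ below a cut} & \sigma_h/2 & 2s_a & \sigma_h/2 & 10\sigma_h
\end{array}
\]
The orders differ from the standard one only at free vertices. There $A$ uses the arrangement $r_n,l_n,E_{n0},E_{n1}$, and $B$ uses $l_n,E_{n0},E_{n1},r_n$.

We check that each of the three orders is compatible with its slopes. The territory of a trigger clearly contains no earlier trigger. Let $a$ be any other price, belonging to a vertex $n$ of tree $j$, and let $a'\prec a$. There are four cases. In (ii)--(iv) the bound obtained is smaller than $-21d_h^2$.
\begin{enumerate}
\item[(i)] The price $a'$ belongs to a tree with larger index, or to a subtree branching off to the left of $n$, or is the left price of a proper ancestor. Then $a'_2\le y_n-5d_h$ and \eqref{eq:terr} applies.
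\item[(ii)] The price $a'$ is the right price of a proper ancestor, or of a root with smaller index, of height $h'<h$. Then $a_2'-a_2\le7d_{h'}$ and $a_1'-a_1\ge t_{h'}$, so $L_a(a')\le-d_{h'}$ if $s\le\sigma_{h'}/8$. This leaves only $a=l_n$, $a'=r_{n^-}$. In system $B$, the relation $a'\prec a$ then means that $n^-$ is ordinary. So $s\le s_a$ in all systems, and $L_a(a')\le-h^{-4}d_{h-1}/3$.
\item[(iii)] The price $a'$ is the other price of $n$. If $a=r_n$, then $s\ge s_a$ and $L_a(a')\le-h^{-4}d_h/2$. If $a=l_n$, then $s=\sigma_h/2$ and $L_a(a')=-d_h$.
\item[(iv)] The price $a'$ belongs to a proper descendant. This happens only in system $B$, with $a=r_n$ and $s=10\sigma_h$. Then $L_a(a')\le-0.3d_h+0.2d_h$.
\end{enumerate}
Let $W^A$ and $W^B$ be the glued fields of systems $A$ and $B$, with $g=1$ and $i=0$.

\step{Step 3: if $T\notin\cI$, then $z_T\notin\cW^\circ$.} We evaluate $z_T$ at the marked prices by \eqref{eq:pure}. All coordinates but the second are bounded at the triggers, and all but the first are bounded at the other marked prices. Let $n$ not be a root, and let $\Delta_n>0$ be the increase in $p_2$ from $l_n$ to $r_{n^-}$. For $a=l_n$,
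\[
(r_{n^-}-l_n)\cdot(X_a+\eps_aD\Psi_i)=O(h^{-4}\Delta_n),
\]
since $\eps_a(\pi_nt_h^{-1/2}+d_h^{-1/2})=O(d_h)$. For $a=r_n$, the product with $l_n-r_n$ is $O(h^{-4}d_h)$ in the same way. Therefore
\begin{equation}\label{eq:agg}
r_{n^-}\cdot z_T(l_n)\le\Delta_n\pi_n(w_n+\tfrac12),\qquad l_n\cdot z_T(r_n)\le\tfrac12d_h\sigma_h .
\end{equation}

Suppose that $z_T$ is the AED of interior weak consumers. For a consumer with excess demand $f$, let $F_1$ and $F_2$ be $f_1$ and $f_2$ minus the mean of $f_3,\dots,f_\ell$. For $p,q$ in our plane,
\[
q\cdot f(p)=(q_1-p_1)F_1(p)+(q_2-p_2)F_2(p).
\]
All consumers are bounded below, so a coordinate that is bounded for $z_T$ is bounded for each of them. By (B), $F_2\to\infty$ and $F_1$ is bounded along the triggers, while $F_1\to\infty$ along the other marked prices.

Fix $j$ so large that every consumer has $F_1>1$ at all prices of tree $j$ other than the trigger, and $l_n\cdot f(r_{n^-})<0$ for both children $n$ of its root. Apply Lemma~\ref{lem:trees}(b), with $2R(n)+1$ the least value of $F_1(l_n)$ among the consumers. We claim that at each vertex $n$ of the resulting path, other than the root,
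\begin{equation}\label{eq:signal}
l_n\cdot f(r_{n^-})<0\quad\text{for every consumer.}
\end{equation}
This holds at depth one. Suppose that it holds at $n$. By (WA), all the numbers $r_{n^-}\cdot f(l_n)$ are non-negative, so each is at most their sum. If $w_n=-1$, this contradicts \eqref{eq:agg}. Otherwise every consumer has $\pi_nF_1+F_2\le\pi_n(w_n+\frac12)$ at $l_n$. As $\sigma_h\le\pi_n/2$ and $F_1>2w_n+1$, we get
\[
r_n\cdot f(l_n)=d_h(\sigma_hF_1+F_2)<0 .
\]
By (WA) again, all the numbers $l_n\cdot f(r_n)$ are non-negative. So \eqref{eq:agg} gives $\sigma_hF_1+F_2\ge-\sigma_h/2$ at $r_n$. For a child $n'$ of $n$ we have $\pi_{n'}\ge2\sigma_h$ and $F_1(r_n)>1$, whence
\[
l_{n'}\cdot f(r_n)=-\Delta_{n'}(\pi_{n'}F_1+F_2)<0 .
\]
Thus \eqref{eq:signal} propagates to the last vertex of the path. Its label is $-1$, and we have a contradiction.

\step{Step 4: room for adjustment.} Where \eqref{eq:pure} holds for one $g$, one $a$ and all $i$, we have $W^{g,i}-W^{g,0}=\eps_ae_i/(4\ell\sqrt{p_i})$. On such a set, if $\rho$ is a smooth vector function with
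\begin{equation}\label{eq:slack}
|\rho_i|\le\eps_a/(8\ell^2\sqrt{p_i})\quad\text{for all }i,
\end{equation}
then $S-\rho$ is a combination of the standard fields with smooth coefficients in $[\frac12,\frac32]$.

Let $O_1$ be the open set where $L_a>0$ for some shield $a$. On $O_1$ neither $o$ nor a trigger contributes to any of our glued fields. We show that every $p\in O_1$ has a neighbourhood on which \eqref{eq:pure} holds for one $g$, one $a$ and all $i$.

Consider the standard strips $\{|L_a|\le21\eps_a\}$, with triggers excluded. Give a strip rank $h$ if $a$ is a right price or a shield, and rank $h-1$ otherwise. A strip of rank $r$ has slope in $[\sigma_r/2,6\sigma_r]$. Strips of equal rank are of four kinds, according as $a$ is a shield, a right price, some $l_{n0}$ or some $l_{n1}$. Those of one kind are disjoint translates of each other. So at most four of the strips containing $p$ have the greatest rank.

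For a strip of smaller rank $r$ containing $p$, \eqref{eq:terr} gives $p_1\le6\sigma_{r+1}$. Hence $p_1/s_a\le12d_rd_{r+1}\le d_h/20$. Since $a_2-a_1/s_a\in[y_n-2d_h,y_n]$, it follows that $p_2\in[y_n-3d_h,\,y_n+d_h/10]$. These intervals are disjoint for distinct vertices. Thus $p$ lies in at most six strips in all.

Consequently there is $g\le7$ such that no $L_a(p)/\eps_a$, with $a$ not a trigger, lies in $[-3g,-3g+2]$. Near $p$, each such $a$ has $\Lambda_a<0$ for all $i$ or $\Lambda_a>1$ for all $i$. By Lemma~\ref{lem:glue}, \eqref{eq:pure} holds with the last $a$ of the second sort.

\step{Step 5: splitting $S$ when $T\in\cI$.} Take the cuts of Lemma~\ref{lem:trees}(a). We use the standard fields, $W^A$ and $W^B$, which makes $7\ell+9$ fields.

On $O_1$, give $W=W^A$ and $W=W^B$ the coefficient $\nu=c\,p_1^{1/8}\langle W\rangle^{-1/2}$, where $c>0$ is a small constant. Then $\nu|W_i|\le3c\,p_1^{1/8}/\sqrt{p_i}$. By \eqref{eq:terr} and Step 4, the sum $\rho$ of these two terms satisfies \eqref{eq:slack} near each point of $O_1$. With $p_{\min}=\min p_i$, \eqref{eq:W} and \eqref{eq:terr} give $\langle W\rangle\ge c'p_{\min}^{-3/8}$ on $O_1$. So $\nu\langle W\rangle\ge c''p_{\min}^{-1/16}$ there.

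Call a marked price {\em early} if it belongs to a root or is a left price of depth one. Let $O_0$ be the complement of the territories, in all three systems, of the prices that are not early. Such a price of tree $j$ has slope at most $\sigma_j/2$, so \eqref{eq:terr} gives $p_2-2p_1/\sigma_j>5d_j$ on its territory. The shield has $L_a=p_2-2p_1/\sigma_j-4d_j$. Hence the open sets $O_0$ and $O_1$ cover $P$.

An early price has the same $L_a$ and the same set of predecessors in all three systems. By \eqref{eq:F}, $W^A=W^B=W^{1,0}$ on $O_0$. There we give $W^A$ and $W^B$ the coefficient $\frac14$, $W^{1,0}$ the coefficient $\frac12$, and the other fields the coefficient $1$. A partition of unity combines all these local expressions into an expression of $S$ on $P$ in which every term is proper.

\step{Step 6: splitting on the balls.} Let $a$ not be a trigger, and let $s^A,s^B$ be its slopes in systems $A$ and $B$. We have $Z_a=h^2e_1-s_a(h^2-w_a)e_2$. Choose $x_A,x_B$ with
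\[
x_A+x_B=h^2,\qquad x_As^A+x_Bs^B=s_a(h^2-w_a).
\]
At an ordinary vertex, take $x_A=x_B=h^2/2$. At the left price of a cut, the solution has $w_a\le x_A\le2w_a$ and $x_B\ge h^2/2$. At every other price of a free vertex, including those with $w_a=-1$, it has $x_A,x_B\ge h^2/20$. By Lemma~\ref{lem:trees}(a), $x_A$ and $x_B$ are positive and tend to infinity. This is where the infinitely many ones of the branch are used.

Put $\nu_A=x_As^A$ and $\nu_B=x_Bs^B$. At a trigger put $\nu_A=\nu_B=h^2d_j/2$. On $B_a$,
\[
\nu_AW^A+\nu_BW^B=Z_a+(\nu_A+\nu_B)\eps_aD\Psi_0,\qquad \nu_A+\nu_B\le2\mu_a/h .
\]
The last term of the identity is $\mu_a\rho$ with $\rho$ satisfying \eqref{eq:slack}. So $\mu_aS+Z_a$ is $\nu_AW^A+\nu_BW^B$ plus a combination of the standard fields with coefficients in $[\mu_a/2,3\mu_a/2]$. Each standard term has norm at least $h^3/2$. This completes the splitting, and the proof. \qed

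\subsection{Proof of Theorem~\ref{thm:four}}

A consumer who owns only goods 1 and 2 need not respond to the triggers above. With a fourth good we can follow a single consumer, who is forced to own some other good, from the end of a path back to the root.

\step{Step 1: the prices.} For a vertex $n$ of depth $k$ and height $h$, put $D_n=100^kt_h$. Let $y_n=\frac14+2^{-j}$ at the $j$th root, $y_{n0}=y_n-D_n$ and $y_{n1}=y_n-2D_n$. Let $i(h)\in\{1,2\}$ have the parity of $h$, and let $i'(h)$ be the other index. The vertex carries one marked price $a_n$, given by
\[
p_{i(h)}=1000t_h,\qquad p_{i'(h)}=t_h,\qquad p_3=y_n,\qquad p_4=\dots=p_\ell .
\]
We index by $n$ in place of $a_n$. Take $\eps_n=t_h^2$ and $L_n=(p_3-y_n)-G(p_m-a_{n,m})$, where $(G,m)$ is one of
\begin{equation}\label{eq:types}
(100^h,\,i(h)),\qquad(100^k/2,\,i'(h)),\qquad(100^k/2000,\,i(h)).
\end{equation}
The last two choices are allowed only for $k>j$. Thus $G\ge10^h/2000$ and $Ga_{n,m}=o(t_{h-1})$, and the assumptions of Section~\ref{sub:marked} hold.

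Let $\Phi$ be the smoothed minimum, with $\eta_h=1$, of the functions $4^{-h}+p_{i(h)}/t_{h-1}$ for $h\ge j_0$. These tend to infinity locally uniformly, so $\Phi$ is smooth and concave. Its gradient $Y\ge0$ has $p\cdot Y\le\Phi$, which is bounded on $P$. At $a_n$, twice the $h$th function is less than $4^{1-h}$, while all the others exceed $4^{1-h}$. So we may choose $B_n$ so small that on it $Y$ is a multiple of $e_{i(h)}$ of size between $1/t_{h-1}$ and $2/t_{h-1}$, and each price is within a factor two of its value at $a_n$.

Put $b_i=1-\log p_i$, $V^0=Y+b$ and $V^i=V^0+b_ie_i$. These $\ell+1$ fields are gradients of functions with negative definite Hessians, and they are proper direction fields. Let $S$ be their sum. Define $z_T$ by \eqref{eq:z}, with
\[
\begin{array}{lll}
\mu_n=(1+w_n)/h^2,& Z_n=0&\text{if }w_n\ge0,\\[2pt]
\mu_n=h\,t_{h-1},& Z_n=(100^k/2000)\,e_{i(h)}-e_3&\text{if }w_n=-1 .
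\end{array}
\]
In the second case $k>j$. Since $\mu_n|Y|\ge h$ on $B_n$, the function $z_T$ is admissible.

\step{Step 2: if $T\notin\cI$, then $z_T\notin\cW^*$.} Suppose that $z_T$ is the AED of weak consumers. Call a consumer {\em rich} if $\omega_i>0$ for some $i\ge3$. By (B), rich consumers have $|f(a_n)|\to\infty$. If $w_n\ge0$, then $b(a_n)=O(h^2)$ and the lower bounds on excess demands give, for some constant $C\ge\max|\omega|$ and every consumer,
\[
|f_m(a_n)|\le C(1+w_n)\quad\text{for }m\ne i(h).
\]
For each large $j$, Lemma~\ref{lem:trees}(b) therefore gives a path to a label $-1$ such that, at all earlier vertices, every rich consumer has
\begin{equation}\label{eq:dom}
f_{i(h)}(a_n)>10^4|f_m(a_n)|\quad\text{for }m\ne i(h).
\end{equation}

At the last vertex $n$ of the path,
\[
a_{n^-}\cdot z_T(a_n)\le-\tfrac{19}{20}\,100^{k-1}t_{h-1}+O(h\,t_{h-1}),
\]
and $k>h/2$. A consumer who is not rich has $a_{n^-}\cdot f(a_n)\ge-a_{n^-}\cdot\omega=O(t_{h-1})$. So, for $j$ large, some rich consumer has $a_{n^-}\cdot f(a_n)<0$. Fix this consumer.

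Now let $n$ be an earlier vertex of the path, with successor $n^+$. Put
\[
\zeta=100^k\Big(\frac{a_{n^-}-a_n}{y_{n^-}-y_n}+\frac{a_{n^+}-a_n}{y_n-y_{n^+}}\Big),
\]
omitting the first fraction at the root. Then $\zeta_{i(h)}\le100-499$ and $\sum_m|\zeta_m|\le10^6$; note that $\zeta_3=0$ except at the root. By \eqref{eq:dom}, $\zeta\cdot f(a_n)<0$. If $a_n\cdot f(a_{n^+})<0$, then (WA) gives $a_{n^+}\cdot f(a_n)\ge0$. So $n$ is not the root, and $a_{n^-}\cdot f(a_n)<0$. Induction along the path leads to a contradiction at the root.

\step{Step 3: a splitting when $T\in\cI$.} Use the three choices in \eqref{eq:types} at ordinary vertices, at cuts and below cuts, respectively. Order incomparable vertices by increasing $y_n$. Let an ordinary vertex precede its descendants and a free vertex follow them. Disjoint subtrees occupy disjoint intervals of values of $y$, so this is a linear order. It is compatible, for if $n'\prec n$ there are three cases.
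\begin{enumerate}
\item[(i)] The vertices are incomparable. Then $y_n-y_{n'}\ge t_{h-1}/2$, so $L_n(a_{n'})\le-t_{h-1}/4$.
\item[(ii)] The vertex $n$ is free and $n'$ descends from it. Then $Ga_{n,m}=D_n/2$, so $L_n(a_{n'})\le-D_n/2$.
\item[(iii)] The vertex $n'$ is an ordinary ancestor, of depth $k'$ and height $h'$. Then $G\ge5\cdot100^{k'}$, because $k\ge k'+2$ if $n$ is below a cut. Also $y_{n'}-y_n\le3D_{n'}$ and $a_{n',m}-a_{n,m}\ge0.9t_{h'}$. So $L_n(a_{n'})\le-D_{n'}$.
\end{enumerate}
Let $W$ be the glued field with $g=1$ and $i=0$. We split using $V^0,\dots,V^\ell$ and $W$.

We have $b_ie_i=V^i-V^0$ and $Y=V^0-\sum_{i\ge1}(V^i-V^0)$. So there is $c>0$ such that $S-\rho$ is a combination of the $V^i$ with smooth coefficients in $[\frac12,\frac32]$ in either of two situations: on $P$ if $|\rho_i|\le cb_i$ for all $i$, and on $B_n$ if $|\rho_i|\le c(b_i+Y_i)$ for all $i$. Let $c'>0$ be a much smaller constant.

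On $P$, give $W$ the coefficient $\nu=c'\log(e+\langle W\rangle)/\langle W\rangle$. Then $\nu W$ is proper. Since $\log(e+x)/x$ decreases, $\nu|W_i|\le c'\log(e+9/p_i)\le cb_i$.

On $B_n$ we have $W=Ge_m-e_3+O(t_h^{3/2})$. Give $W$ the coefficient
\[
\nu_n=1\ \text{ if }w_n=-1,\qquad \nu_n=c'\mu_nh^2/G\ \text{ at a cut},\qquad \nu_n=c'\mu_n\ \text{ otherwise.}
\]
On $B_n$ we have $b_1,b_2\ge h^2$ and $Y_{i(h)}\ge100^h$. So in each case $\rho=(\nu_nW-Z_n)/\mu_n$ satisfies $|\rho_i|\le c(b_i+Y_i)$. Moreover $\nu_nG\to\infty$; at cuts it equals $c'(1+w_n)$, and Lemma~\ref{lem:trees}(a) applies. This is a splitting with $\ell+2$ fields. \qed

\section{Final remarks}
\label{sec:final}

For smooth economies with interior endowments, the question of a Sonnenschein-Mantel-Debreu theorem on the open simplex now has an answer for every number of goods. With two goods the AEDs are the admissible functions. With three or more there is no Borel description. This does not exclude descriptions that assert the existence of further functions, as the definition itself and Theorem~\ref{thm:one} do. It shows that such a quantifier cannot be removed.

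By Theorem~\ref{thm:desirable}, the difficulty is confined to functions for which the demand for some good stays bounded along a sequence on which its price vanishes. This can happen only when several prices vanish together. It does not affect generic finiteness of equilibria, which needs only Theorem~\ref{thm:open}.

One case is left open. We do not know whether $\cZ^*$ is Borel when there are exactly three goods and endowments may have zero entries. We also make no claim that the numbers of consumers in Theorems~\ref{thm:three} and~\ref{thm:four} are the least possible.

\end{document}
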